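# Exact exponents of asymptotic regularity for $W$-mappings with weights $k/(k+a)$, $a>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive self-mapping of a bounded closed convex set, and let $W$ be the $W$-mapping generated by $S,S,\dots$ and the weights $k/(k+a)$. The finite $W$-mappings satisfy the summability condition used by Bagherboum and Razani, for every $S$, precisely when $a>1$. In this range we determine the worst-case exponent of decay of $\|x_n-Sx_n\|$ along $x_{n+1}=Wx_n$. For $1<a<2$ it equals $2-a/2-1/a$ over all Banach spaces, whereas it equals $1/a$ in Hilbert spaces and for affine mappings. For $a\ge2$ it equals $1/2$. Thus the best Banach space exponent in this family is $2-\sqrt2$, attained at $a=\sqrt2$.

**Keywords:** $W$-mapping, nonexpansive mapping, asymptotic regularity, coupling, variational inequality.

**MSC(2020):** Primary 47H09; Secondary 47J26, 60K05.

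## 1. Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Banach space, and let $S:C\to C$ be *nonexpansive*, that is, $\|Sx-Sy\|\le\|x-y\|$ on $C$. Given weights $\beta_k\in(0,1)$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=\beta_kSU_{n,k+1}+(1-\beta_k)I,\qquad W_n=U_{n,1}.$$
These are the $W$-mappings of Takahashi and Shimoji [12, 14] for the constant family $S,S,\dots$. Write
$$p_0=1,\qquad p_k=\beta_1\cdots\beta_k,\qquad h_k=1-\beta_{k+1}.$$
For $n'>n\ge k$ we have $\|U_{n',k+1}x-U_{n,k+1}x\|\le (p_n/p_k)\operatorname{diam}C$. If $p_n\to0$, the limits $u_k(x)=\lim_nU_{n,k+1}x$ therefore exist and are nonexpansive in $x$. They form the only sequence in $C$ satisfying
$$u_k=(1-h_k)Su_{k+1}+h_kx\qquad(k\ge0).\tag{1.1}$$
We set $Wx=u_0(x)$.

The iteration $x_{n+1}=Wx_n$ is a Mann iteration for the nonexpansive mapping $Su_1$. In 1996, Baillon and Bruck [3] proved that every such iteration satisfies $\|x_{n+1}-x_n\|=O(n^{-1/2})$, uniformly over sets of diameter at most one. Cominetti, Soto and Vaisman [8] treated variable coefficients by means of a random walk. Bravo and Cominetti [4] showed, using optimal transport and a mapping of the cube in $\ell^\infty$, that their estimate is sharp. For Halpern's iteration the optimal order is $1/n$ [9, 11]. In both classical schemes, plane rotations already exhibit the worst order, so nonlinearity and the geometry of the space affect only the constants.

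For linear $S$, one has $W=\sum_kp_kh_kS^k$. Dungey [10] studied such subordinated operators and showed that slowly decaying coefficients can improve the order $n^{-1/2}$.

The weights of a $W$-mapping are customarily assumed to satisfy $\beta_k\le b<1$, and then the order $n^{-1/2}$ cannot be improved (Example 4.1). In 2014, Bagherboum and Razani [2, Theorem 3.13] used this assumption to verify the condition
$$\sum_n\sup_{x\in C}\|W_{n+1}x-W_nx\|<\infty\tag{1.2}$$
of Aoyama et al. [1]. Their verification needs only $\sum p_n<\infty$, which is also necessary, as $S=-I$ shows. So (1.2) leaves room for weights tending to one. *Does this room improve the iteration, and how fast should the weights approach one?*

In this work we answer the question for the weights
$$\beta_k=\frac{k}{k+a},\qquad a>1.\tag{1.3}$$
The restriction $a>1$ is exactly $\sum p_n<\infty$. These weights also occur in [16, Example 6.4], in connection with a viscosity iteration. We prove that the worst value of $\|x_n-Sx_n\|$, over sets of diameter at most one, is $n^{-e+o(1)}$ with the following exponent $e$.

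| | $1<a<2$ | $a\ge2$ |
|---|---|---|
| nonexpansive $S$, all Banach spaces | $\theta(a):=2-\dfrac a2-\dfrac1a$ | $1/2$ |
| nonexpansive $S$, Hilbert spaces | $1/a$ | $1/2$ |
| affine nonexpansive $S$, all Banach spaces | $1/a$ | $1/2$ |

The main result is the first row. For $1<a<2$ we have $1/2<\theta(a)<1/a$. Hence the Baillon–Bruck order is improved in every Banach space, but nonlinear mappings can be slower than all affine ones by a power of $n$. We know of no earlier bound better than $O(n^{-1/2})$ for general nonlinear $S$ and these weights.

Our rates count applications of $W$, and give no advantage over Halpern's method in the number of evaluations of $S$. We claim no optimality among weights other than (1.3).

The use of couplings, and the realization of a transport metric in $\ell^\infty$, follow ideas of [4, 8]. The metric we use is a probabilistic bisimilarity distance; see [6]. It is known that step-by-step couplings can be slower than unrestricted ones [5]. Our task is to find the exact loss for the chain associated with (1.1).

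From now on (1.3) is in force. Constants in $\lesssim$ and $\asymp$ depend only on $a$ unless we say otherwise. With $m=1/(a-1)$,
$$h_k=\frac a{k+1+a},\qquad p_k\sim\Gamma(1+a)k^{-a},\qquad \sum_{i>k}p_i=m(k+1)p_k.\tag{1.4}$$
The last identity follows from $(k+1)p_k-(k+2)p_{k+1}=(a-1)p_{k+1}$. We shall need four lemmas.

**Lemma 1.1.** *Let $a>1$, $x\in C$, $u_k=u_k(x)$ and $\delta=\|x-Wx\|$. Then, for $k\ge1$,*
$$\|u_k-x\|\lesssim k\delta,\qquad\|Su_k-u_k\|\lesssim\delta,\qquad\|x-Sx\|\asymp\delta.$$

*Proof.* We have $\|Su_1-x\|=(1+a)\delta$. For $l\le k$,
$$u_k-u_l=(1-h_l)(Su_{k+1}-Su_{l+1})+(h_l-h_k)(Su_{k+1}-x).\tag{1.5}$$
Put $D_k=\max_{0\le l\le k}\|u_k-u_l\|$. Since $\|Su_{k+1}-x\|\le D_{k+1}+(1+a)\delta$, we get
$$p_kD_k\le p_{k+1}D_{k+1}+(1+a)p_{k+1}\delta.$$
The $D_k$ are bounded, so (1.4) gives $D_k\lesssim(k+1)\delta$. The same bound follows for $\|u_k-x\|$ and $\|Su_{k+1}-x\|$.

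For consecutive indices, (1.5) now gives
$$p_k\|u_{k+1}-u_k\|\le p_{k+1}\|u_{k+2}-u_{k+1}\|+O\big(p_k\delta/(k+1)\big).$$
Summing yields $\|u_{k+1}-u_k\|\lesssim\delta$. The second assertion follows because $Su_{k+1}-u_k=h_k(Su_{k+1}-x)$.

Finally, $\|x-Sx\|\le\|x-Su_1\|+\|u_1-x\|\lesssim\delta$. Conversely, summing
$$p_k\|u_k-x\|\le p_{k+1}\big(\|u_{k+1}-x\|+\|Sx-x\|\big)$$
gives $\delta\le m\|x-Sx\|$. $\square$

**Lemma 1.2.** *Let $\{\delta_n\}\subset[0,1]$ be nonincreasing and let $0<\theta\le1$. If $\delta_{2n}\le\delta_n/4+Bn^{-\theta}$ for $n\ge n_0$, then $n^\theta\delta_n$ is bounded in terms of $B$ and $n_0$.*

*Proof.* Iterate $(2n)^\theta\delta_{2n}\le\frac12n^\theta\delta_n+2B$ along $n=2^in_0$, and use monotonicity. $\square$

The next estimates are standard in the theory of random walks; compare [13].

**Lemma 1.3.** *Let $1<a<2$. The constants below may depend on the laws involved.*

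1. *If $N_i\ge0$ are i.i.d. and $\mathbb P(N_1>x)\lesssim x^{-a}$, then $\mathbb P(|\sum_{i\le t}(N_i-\mathbb EN_1)|\ge x)\lesssim tx^{-a}$.*
2. *Let $\xi$ be symmetric and integer valued, with $\mathbb P(\xi=1)>0$ and $\mathbb P(|\xi|\ge x)\asymp x^{-a}$ for $x\ge1$. Then $\psi(\phi):=1-\mathbb E\cos\phi\xi\asymp|\phi|^a$ on $[-\pi,\pi]$. The walk with steps $\xi$ started at $d\in\mathbb Z$ avoids $0$ for $t$ steps with probability $\lesssim(|d|t^{-1/a})^{a-1}$.*

*Proof.* (1) We may assume that $tx^{-a}$ is small. Truncating each term at $x$ changes the sum with probability $O(tx^{-a})$, and changes its mean by at most $x/2$. The truncated sum has variance $O(tx^{2-a})$. Apply Chebyshev's inequality.

(2) The upper bound follows from $\psi(\phi)\le\mathbb E\min(2,\phi^2\xi^2)$. For a small fixed $\epsilon$ and all large $x$, we have $\mathbb P(\epsilon x\le|\xi|\le x)\ge x^{-a}$. Taking $x=1/|\phi|$ gives the lower bound near zero. Away from zero it follows from $\mathbb P(\xi=1)>0$.

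Let $t\ge2$ and $r=1-1/t$. The Green function with discount $r$ is
$$\mathcal G(d)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos d\phi}{1-r+r\psi(\phi)}\,d\phi .$$
Thus $\mathcal G(0)\gtrsim t^{1-1/a}$ and $\mathcal G(0)-\mathcal G(d)\lesssim|d|^{a-1}$. If $\tau$ is the hitting time of zero, then
$$(1-r^t)\,\mathbb P(\tau>t)\le1-\mathbb Er^\tau=1-\mathcal G(d)/\mathcal G(0).\qquad\square$$

**Lemma 1.4.** (Kantorovich–Rubinstein; see [15, Chapter 5].) *Let $d\le1$ be a pseudometric on a countable set, and let $\nu,\nu'$ be probabilities on that set. The infimum $\mathcal T_d(\nu,\nu')$ of $\mathbb Ed(\sigma,\sigma')$ over all joint laws with marginals $\nu,\nu'$ is attained. It equals the supremum of $|\int f\,d\nu-\int f\,d\nu'|$ over the $1$-Lipschitz functions $f$ with values in $[0,1]$.*

## 2. Iterative scheme and rates of asymptotic regularity

Throughout this section, $x_0\in C$ and
$$x_{n+1}=Wx_n,\qquad\delta_n=\|x_{n+1}-x_n\|.$$
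The sequence $\{\delta_n\}$ is nonincreasing, and $\delta_n\asymp\|x_n-Sx_n\|$ by Lemma 1.1.

We associate a Markov chain with the scheme. Its states are pairs $(j,k)$ consisting of a *level* $j$ and an *age* $k$. The states with $j,k\ge1$ are nonterminal, and the states $(j,1)$ with $j\le0$ are *terminal*. From a nonterminal state $(j,k)$ the chain moves to $(j,k+1)$ with probability $1-h_k$. Otherwise it *renews* and moves to $(j-G,1)$, where
$$\mathbb P(G=l)=\beta_1(1-\beta_1)^{l-1}\quad(l\ge1),\qquad\mathbb EG=1+a.$$
Let $P_\sigma$ be the transition law from $\sigma$. By a *coupling* of two chains we mean a process of pairs in which, given the joint past, each coordinate has this transition law.

**Theorem 2.1.** *Let $1<a<2$. Suppose that $C$ is a nonempty bounded closed convex subset of a Banach space and $S:C\to C$ is nonexpansive. Then*
$$\|x_n-Sx_n\|\lesssim\operatorname{diam}(C)\,n^{-(2-a/2-1/a)}\qquad(n\ge1).$$

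*Proof.* Assume $\operatorname{diam}C\le1$. Put $y_{(j,k)}=Su_k(x_{j-1})$ at nonterminal states and $y_\sigma=x_0$ at terminal ones. Write $z_j=y_{(j,1)}$. From (1.1) and induction on $j$,
$$x_{j-1}=\mathbb Ez_{j-G},\qquad u_k(x_{j-1})=\sum_\sigma P_{(j,k)}(\sigma)y_\sigma\qquad(j,k\ge1).\tag{2.1}$$
Since $S$ is nonexpansive, $\|y_{\sigma_t}-y_{\sigma'_t}\|$ is a bounded submartingale under every coupling, up to the first time that one chain is terminal.

*Step 1.* We prove that
$$\|z_i-z_j\|\lesssim\big(|i-j|\,n^{-1/a}\big)^{a-1}\qquad(i,j>n).\tag{2.2}$$

Couple two chains in rounds, each beginning with both ages equal to one. In the first step of a round the chains move independently. In each later step they use a common uniform variable $U\in[0,1]$, and a chain of age $k$ renews when $U<h_k$. All geometric variables are independent. The round ends when both chains renew in the same step.

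After the first step, a renewal of the older chain ends the round, because $h_k$ is decreasing. So the length of a round has tail $O(x^{-a})$. The same holds for the numbers $N,N'$ of levels lost by the two chains during the round. The difference $\xi=N'-N$ is symmetric, and $\mathbb P(\xi=1)>0$.

We next show that $\mathbb P(\xi\ge x)\gtrsim x^{-a}$. Suppose that only the second chain renews in the first step. Let $\mathbb Q$ be the law under which each subsequent $U$ is uniform on $[h_k,1]$, where $k$ is the current age of the first chain. On the next $t$ steps, this is the original law conditioned on the first chain not renewing, an event of probability $p_{t+2}/p_2$.

Let $L_r$ be the time between the $r$th and $(r+1)$st renewals of the second chain, with $L_r=0$ if the former never occurs. At its beginning the first chain has some age $k>r$, so
$$\mathbb Q(L_r>s\mid\text{past})\le\frac{p_{s+1}p_k}{p_1p_{k+s}}\lesssim(s+1)^{-a}+r^{-a}.$$
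Given the past, $L_r>r$ thus has probability $O(r^{-a})$, and $\min(L_r,r)$ has bounded mean.

Fix a large $r_0$. The event $L_1=\dots=L_{r_0}=1$ has positive $\mathbb Q$-probability. Given this event, $L_r\le r$ holds for all $r$ with probability at least $3/4$. Markov's inequality for $\sum_{r\le x}\min(L_r,r)$ now gives an integer $B$ such that
$$\mathbb Q(L_1+\dots+L_x\le Bx)\gtrsim1\qquad(x\in\mathbb N).$$
Hence, with probability $\gtrsim p_{Bx+2}$, the second chain renews at least $x+1$ times before the first renews. Independently, the first then loses just one level with probability $\beta_1$. This proves the lower bound for the tail of $\xi$.

Start at $(i,1),(j,1)$ with $i\ne j$, and run at most $\lfloor n/(2\mathbb EN)\rfloor$ rounds. Stop if the levels agree at the end of a round, or if a chain becomes terminal. By Lemma 1.3(1), the latter has probability $O(n^{1-a})$. By Lemma 1.3(2) and optional stopping,
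$$\|z_i-z_j\|\lesssim(|i-j|n^{-1/a})^{a-1}+n^{1-a}.$$
The first term dominates, which proves (2.2).

*Step 2.* By (2.1), for any joint law of two copies $G,G'$ of the geometric variable,
$$\|z_i-z_j\|\le\|x_{i-1}-x_{j-1}\|\le\mathbb E\|z_{i-G}-z_{j-G'}\|\qquad(i,j\ge1).\tag{2.3}$$
Let $(G,G')$ take each of the values $(1,2)$ and $(2,1)$ with probability $\beta_1(1-\beta_1)$, and let $G=G'$ otherwise. Iterate (2.3) from $(i,j)=(2n+2,2n+1)$. The difference $i-j$ performs a lazy simple random walk starting at $1$. Stop when it reaches $0$ or a given integer $\ell\ge2$, when an index becomes at most $n$, or after $\lfloor n/(2\mathbb EG)\rfloor$ steps.

The walk reaches $\ell$ before $0$ with probability $1/\ell$, and its mean exit time is $O(\ell)$. So time runs out with probability $O(\ell/n)$, and in that case $\|z_i-z_j\|\le\ell\delta_n$ if both indices exceed $n$. An index becomes at most $n$ with probability $O(1/n)$, by Chebyshev's inequality. With (2.2), this gives
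$$\delta_{2n}\lesssim\frac1\ell\big(\ell n^{-1/a}\big)^{a-1}+\frac{\ell^2}n\,\delta_n+\frac1n .$$
Take $\ell=\lfloor\epsilon\sqrt n\rfloor$ with $\epsilon$ small. Then $\delta_{2n}\le\delta_n/4+O(n^{-\theta(a)})$ for large $n$, and Lemma 1.2 applies. $\square$

To prove that this exponent is exact, we must control every coupling. Fix $\gamma\in(a-1,1)$. Until the end of Theorem 2.4, constants may also depend on $\gamma$. Let $Y$ have the law
$$\mathbb P(Y>y)=\Big(\frac{a-1}{y+a}\Big)^a\qquad(y\ge-1),$$
so that $\mathbb EY=0$. Define
$$\Phi(M,k)=\mathbb E|M+kY|^\gamma\qquad((M,k)\in\mathbb R^2).$$
This function is even, uniformly continuous, homogeneous of degree $\gamma$, and positive away from the origin.

**Lemma 2.2.** *Let $1<a<2$ and $a-1<\gamma<1$.*

1. *On $k>0$, the function $\Phi$ is $C^1$ and $\partial_k\Phi+a\,\partial_M\Phi+\frac ak(|M-k|^\gamma-\Phi)=0$.*
2. *As $k\downarrow0$, $\Phi(1,\pm k)=1+(b_\pm+o(1))k^a$, where $b_++b_->0$.*
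3. *For $k>0$, $\Phi(1+k,k)+\Phi(1-k,-k)>2$.*

*Proof.* For (1), differentiate
$$\Phi(M,k)=a(a-1)^ak^a\int_{M-k}^\infty|y|^\gamma(y-M+ak)^{-a-1}dy,$$
noting that $\partial_k+a\partial_M$ annihilates $y-M+ak$.

Put $g_\pm(z)=|1\pm z|^\gamma-1\mp\gamma z=O(\min(z^2,|z|))$. Then $\Phi(1,\pm k)-1=\mathbb Eg_\pm(kY)$. Negative values of $Y$ contribute $O(k^2)$. Dominated convergence gives the expansion in (2), with
$$b_\pm=a(a-1)^a\int_0^\infty g_\pm(z)z^{-a-1}dz.$$
Let $g=g_++g_-$. Substituting $y\mapsto1/y$ on $|y|>1$, we obtain
$$J:=\int_0^\infty\frac{g(z)}{z^{a+1}}dz=\mathrm{p.v.}\!\int_{\mathbb R}\frac{|y|^\gamma-1}{|y-1|^{a+1}}dy=\int_{-1}^1\frac{(1-|y|^\gamma)(|y|^{a-1-\gamma}-1)}{(1-y)^{a+1}}dy.$$
A symmetric cutoff of radius $\epsilon$ at $1$ produces an error $O(\epsilon^{2-a})$ in this substitution, which tends to zero. The last integral is positive because $\gamma>a-1$. This proves (2).

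With $b=(a-1)k$, the left side of (3) minus $2$ equals $ab^a\int_0^\infty g(z)(z+b)^{-a-1}dz$. The function $g$ is negative on $(0,1]$ and increases to infinity on $[1,\infty)$. It therefore changes sign once, at a point $z_0$. Since $z/(z+b)$ is increasing, the integral is at least $(z_0/(z_0+b))^{a+1}J>0$. $\square$

For a pair of states $(j,k),(j',k')$, write
$$\kappa=k-k',\qquad M=(j+k)-(j'+k'),\qquad\Lambda=|M|+|\kappa|.$$
Put $q(k)=\Gamma(1+a)(1/p_k-k)$. Then $q(k)\sim k^a$ and $q(k+1)-q(k)\asymp k^{a-1}$ for $k\ge1$. In one step of the chain, $j+k$ has mean increment $1-a$, and $j+1/p_k$ has mean increment zero. Hence $M$ and $q(k)-q(k')$ are martingales under every coupling.

Call a pair *fresh* if $\min(k,k')=1$. For a fresh pair, $q(k)-q(k')$ equals
$$w(\kappa)=\operatorname{sgn}(\kappa)\big(q(|\kappa|+1)-q(1)\big).$$
An *epoch* starts at a fresh nonterminal pair and ends at the first step in which a renewal occurs. The pair is then fresh again. A tilde denotes a value at the end of the epoch, and $\Delta$ denotes the increment over the epoch.

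**Lemma 2.3.** *Let $1<a<2$ and $a-1<\gamma<1$. There are a function $F$ on $\mathbb Z^2$ and constants $c,B>0$ such that $c\Lambda^\gamma\le F(M,\kappa)\le B\Lambda^\gamma$ and*
$$\mathbb E\min\{F(\tilde M,\tilde\kappa),B\Lambda^\gamma\}\ge F(M,\kappa)-O(\Lambda^{\gamma-2})\tag{2.4}$$
*for every epoch with $\Lambda$ sufficiently large, uniformly over all couplings.*

*Proof.* Our function $F$ will be even, so by exchanging the chains we may assume $\kappa\ge0$.

*The law of an epoch.* Let $s$ be its length. Let $E_1$, $E_2$, $E_{12}$ be the events that only the first chain, only the second, or both renew, and put $R=E_1\cup E_{12}$. Let $G,G'$ be the numbers of levels lost, taken to be zero for a chain that does not renew. They have uniformly exponential tails. We have
$$\tilde\kappa=\begin{cases}-s&\text{on }E_1,\\ \kappa+s&\text{on }E_2,\\0&\text{on }E_{12},\end{cases}\qquad\Delta M=\Delta\kappa-G+G'.$$
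Just before step $t$ the ages are $\kappa+t$ and $t$. Consequently
$$\mathbb P(s\ge t)\le p_t/p_1,\qquad\mathbb P(R,\,s=t)=\mathbb P(s\ge t)h_{\kappa+t},\tag{2.5}$$
$$0\le\nu_t:=\mathbb P(E_2,\,s=t)-\mathbb P(E_1,\,s=t)=\mathbb P(s\ge t)(h_t-h_{\kappa+t})\lesssim\kappa t^{-a-2}.\tag{2.6}$$
In particular, $s$ has uniformly bounded moments of each order less than $a$. Optional stopping and dominated convergence give $\mathbb E\Delta M=0$.

*Construction of $F$.* Choose $c_\pm<b_\pm$ with $c_++c_->0$, and choose $\rho\in(1,2/a)$. For $M>0$ put
$$F_1(M,w)=M^\gamma+M^{\gamma-a}(c_+w_++c_-w_-)+M^{\gamma-a\rho}|w|^\rho,$$
where $w_\pm=\max(\pm w,0)$. Set $F_1(-M,-w)=F_1(M,w)$. This function is convex in $w$. Put also
$$F_2(M,k)=\Phi(M,k)-\varepsilon|k|^\gamma,$$
$$F(M,\kappa)=\begin{cases}\max\{F_1(M,w(\kappa)),F_2(M,\kappa)\}&\text{if }M\ne0\text{ and }|\kappa|\le4\eta|M|,\\F_2(M,\kappa)&\text{otherwise.}\end{cases}$$

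We choose three small constants in the following order: $\eta\le1/4$, then $\eta_0\le\eta/4$, then $\varepsilon$. Further smallness requirements, respecting this order, appear in Case B.

By Lemma 2.2(2), we can take $\eta$ so small that
$$\Phi(1,k)>F_1(1,\operatorname{sgn}(k)|k|^a)\qquad(0<|k|\le4\eta).$$
Take $\varepsilon$ so small that $F_2\ge\Phi/2$ and that this inequality remains true, with $F_2$ in place of $\Phi$, for $\eta_0\le|k|\le4\eta$. For large $\Lambda$ it follows that $F=F_2$ whenever $|\kappa|\ge\eta_0|M|$.

On the other hand, $F_1(M,w(\kappa))-\Phi(M,\kappa)=O(|M|^{\gamma-a}|\kappa|^a)$ for $|\kappa|\le|M|$. Since $\gamma<a$, there is $\eta_1\in(0,\eta_0)$ such that $F=F_1$ whenever $|\kappa|\le\eta_1|M|$. The two cases below therefore cover all large $\Lambda$.

Clearly $F\asymp\Lambda^\gamma$. Take $B\ge3$ so large that $F\le B\Lambda^\gamma$ and that the minimum in (2.4) has no effect when $\tilde\Lambda\le2\Lambda$.

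*Case A: $\kappa\ge\eta_1|M|$ and $F(M,\kappa)=F_2(M,\kappa)$.* Here $\kappa\to\infty$ with $\Lambda$, and all $o$-terms are uniform. Let $\bar s=\mathbb Es\ge1$. By (2.5), uniform integrability and $\mathbb E\Delta M=0$,
$$\kappa\,\mathbb P(R)=a\bar s+o(1),\qquad\mathbb E[\Delta\kappa;E_2]=\bar s+o(1),$$
$$\mathbb E[\Delta M;E_2]=-\mathbb E[\Delta M;R]=a\bar s+o(1).$$

The event $s+G+G'>\kappa/\log\kappa$ has probability $o(1/\kappa)$. Discarding it does not affect these relations and, since $F\ge0$, costs $o(\kappa^{\gamma-1})$ in (2.4). Outside it,
$$F_2(\tilde M,\tilde\kappa)=\begin{cases}|M-\kappa|^\gamma+o(\kappa^\gamma)&\text{on }R,\\ F_2+\partial_kF_2\,\Delta\kappa+\partial_MF_2\,\Delta M+o(\kappa^{\gamma-1})(s+G')&\text{on }E_2,\end{cases}$$
where $F_2$ and its derivatives on the right are evaluated at $(M,\kappa)$. As $F\ge F_2$, the left side of (2.4) exceeds $F(M,\kappa)$ by at least
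$$\bar s\Big[\partial_kF_2+a\,\partial_MF_2+\frac a\kappa\big(|M-\kappa|^\gamma-F_2\big)\Big]-o(\kappa^{\gamma-1}).$$
By Lemma 2.2(1), the bracket equals $\varepsilon(a-\gamma)\kappa^{\gamma-1}$. This proves (2.4).

*Case B: $\kappa\le\eta_0|M|$ and $F(M,\kappa)=F_1(M,w)$, where $w=w(\kappa)$.* Put $\mu=|M|$ and $K=\lceil\eta\mu\rceil$. In this case, implied constants are independent of $\eta,\eta_0,\varepsilon$, except that those in $O_\eta$ may depend on $\eta$.

Let $A_1=\partial_MF_1(M,w)=O(\mu^{\gamma-1})$, and let $A_2=O(\mu^{\gamma-a})$ be the right derivative of $F_1(M,\cdot)$ at $w$. Define
$$\mathcal R=\min\{F(\tilde M,\tilde\kappa),B\Lambda^\gamma\}-F_1(M,w)-A_1\Delta M-A_2(\tilde w-w)\mathbf 1_{s\le K}.$$
Stopping the martingale $q(k)-q(k')$ at $\min(s,K)$ gives
$$\mathbb E[\tilde w-w;\,s\le K]=-\mathbb P(s>K)\big(q(\kappa+K+1)-q(K+1)-w\big)=O_\eta(\kappa/\mu).$$
So the left side of (2.4) equals
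$$F(M,\kappa)+\mathbb E\mathcal R+O_\eta(\kappa\mu^{\gamma-2}).\tag{2.7}$$

We bound $\mathcal R$ from below on three events, assuming $G+G'\le\eta_0\mu$. The complement of this last event has exponentially small probability. Both $\mathcal R$ and our lower bounds have size at most a constant times $\mu+s+G^2+G'^2$. By Hölder's inequality, using the bounds on the complement as well causes an error of at most $\mu^{\gamma-2}$ once $\mu$ is large.

(i) *Suppose $s\le K$.* Then $s$, $|\tilde\kappa|$ and $|\Delta M|$ are at most $2\eta\mu$. Hence $F(\tilde M,\tilde\kappa)\ge F_1(\tilde M,\tilde w)$. Since $|\tilde w-w|\lesssim\mu^{a-1}|\Delta\kappa|$, Taylor's formula in $M$ gives
$$F_1(\tilde M,\tilde w)-F_1(M,\tilde w)=A_1\Delta M+O\big(\mu^{\gamma-2}((\Delta\kappa)^2+G^2+G'^2)\big).\tag{2.8}$$
By convexity, $F_1(M,\tilde w)-F_1(M,w)-A_2(\tilde w-w)$ is nonnegative. On $R$ we have $\tilde w\le0\le w$, and it is at least
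$$(c_++c_-)\mu^{\gamma-a}|\tilde w|+(\rho-1)\mu^{\gamma-a\rho}w^\rho.$$
Thus, for constants $c_1,B_1>0$ independent of $\eta$,
$$\mathcal R\ge c_1\mu^{\gamma-a}s^a\mathbf 1_{E_1}+c_1\mu^{\gamma-a\rho}\kappa^{a\rho}\mathbf 1_R-B_1\mu^{\gamma-2}\big(s^2\mathbf 1_{E_1\cup E_2}+\kappa^2\mathbf 1_R+G^2+G'^2\big).$$
Because $a<a\rho<2$, a small enough $\eta$ gives
$$\mathcal R\ge\tfrac12c_1\mu^{\gamma-a\rho}\kappa^{a\rho}\mathbf 1_R+B_1\mu^{\gamma-2}\big(s^2(\mathbf 1_{E_1}-\mathbf 1_{E_2})-G^2-G'^2\big).$$
Now $\mathbb P(R,\,s=1)=h_{\kappa+1}$, and $\sum_tt^2\nu_t\lesssim\kappa$ by (2.6). The contribution of (i) to $\mathbb E\mathcal R$ is therefore at least
$$c_2\mu^{\gamma-a\rho}\kappa^{a\rho-1}-O\big((1+\kappa)\mu^{\gamma-2}\big),\qquad c_2>0.$$

(ii) *Suppose $s>K$ and $E_{12}$ occurs.* Then $\tilde w=0$, and (2.8) still holds. It gives
$$\mathcal R\ge-O\big(\mu^{\gamma-a}\kappa^a+\mu^{\gamma-2}(G^2+G'^2)\big).$$
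Since $\mathbb P(s>K)=O_\eta(\mu^{-a})$, the contribution is at least $-O_\eta((1+\kappa)\mu^{\gamma-2})$.

(iii) *Suppose $s>K$ and exactly one chain renews.* By Lemma 2.2(3), continuity and the growth of $\Phi$ at infinity, there is $\zeta\in(0,1)$, depending on $\eta$, such that the functions
$$\varphi_\pm(t)=\min\{\Phi(M\pm t,\pm t),3\mu^\gamma\}-(1+\zeta)\mu^\gamma\mp A_1t$$
satisfy $\varphi_+(t)+\varphi_-(t)\ge0$ for $t\ge\eta\mu$.

In each coordinate, $(\tilde M,\tilde\kappa)$ lies within $2\eta_0\mu$ of $(M+s,s)$ on $E_2$, and of $(M-s,-s)$ on $E_1$. Moreover, $F\ge(1-O(\varepsilon))\Phi$ and $F_1(M,w)=(1+O(\eta_0^a))\mu^\gamma$. By uniform continuity and homogeneity of $\Phi$, small enough $\eta_0$ and $\varepsilon$ give $\mathcal R\ge\varphi_+(s)$ on $E_2$ and $\mathcal R\ge\varphi_-(s)$ on $E_1$.

For $t>K$ we have $\varphi_+(t)=O_\eta(\mu^{\gamma-1}t)$. By (2.6), the contribution of (iii) is at least
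$$\sum_{t>K}\nu_t\varphi_+(t)\ge-O_\eta(\kappa\mu^{\gamma-2}).$$

Finally,
$$\mu^{\gamma-a\rho}\kappa^{a\rho-1}\ge\eta_0^{a\rho-2}\,\kappa\mu^{\gamma-2}.$$
For small enough $\eta_0$, the positive term from (i) absorbs every error $O_\eta(\kappa\mu^{\gamma-2})$, including the one in (2.7). The remaining error is $O_\eta(\mu^{\gamma-2})$, and (2.4) follows. $\square$

**Theorem 2.4.** *Let $1<a<2$ and $C=[0,1]^{\mathbb N}\subset\ell^\infty$. There are a nonexpansive mapping $S:C\to C$ and a point $x_0\in C$ such that*
$$\|x_n-Sx_n\|=n^{-(2-a/2-1/a)+o(1)}\qquad(n\to\infty).$$

*Proof.* First we construct $S$. Let $d_0$ be the discrete metric on the states. Put $d_{r+1}(\sigma,\sigma')=\mathcal T_{d_r}(P_\sigma,P_{\sigma'})$ if both states are nonterminal, and $d_{r+1}=d_0$ otherwise. These pseudometrics decrease to a pseudometric $d$. Interchanging the infima over $r$ and over joint laws gives
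$$d(\sigma,\sigma')=\mathcal T_d(P_\sigma,P_{\sigma'})\qquad(\sigma,\sigma'\text{ nonterminal}).\tag{2.9}$$

Choose a sequence $\{f_i\}$ that is dense, for pointwise convergence, among the functions with values in $[0,1]$ that are $1$-Lipschitz for $d$. Put
$$y_\sigma=(f_i(\sigma))_{i\in\mathbb N},\qquad v_\sigma=\sum_{\sigma'}P_\sigma(\sigma')y_{\sigma'},$$
the latter for nonterminal $\sigma$. By Lemma 1.4 and (2.9),
$$\|v_\sigma-v_{\sigma'}\|=d(\sigma,\sigma')=\|y_\sigma-y_{\sigma'}\|.$$
Thus $v_\sigma\mapsto y_\sigma$ is well defined and isometric. It extends to a nonexpansive mapping $S:C\to C$ by the McShane formula
$$(Sx)_i=\min\Big\{1,\ \inf_\sigma\big(f_i(\sigma)+\|x-v_\sigma\|\big)\Big\}.$$

Set $x_j=\mathbb Ey_{(j+1-G,1)}$ for $j\ge0$. For $j\ge1$, the sequence $x_j,v_{(j,1)},v_{(j,2)},\dots$ satisfies (1.1) with $x=x_{j-1}$. By uniqueness, $x_j=Wx_{j-1}$ and $y_{(j,1)}=Su_1(x_{j-1})$. Therefore
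$$\ell\,\delta_n\ge\|x_{n+\ell}-x_n\|\ge d\big((n+\ell+1,1),(n+1,1)\big).\tag{2.10}$$

Use at each step a joint law that is optimal in (2.9). Then $d$ is a bounded martingale until one chain is terminal. At that time it equals $1$ unless the states coincide. If we let the other chain continue alone, it follows that $d(\sigma,\sigma')$ is at least the probability that the two absorption times differ.

We claim that, for a large constant $B_0$, every fresh nonterminal pair with levels at most $2n$ satisfies
$$\Lambda\ge L:=B_0n^{1/a}\quad\Longrightarrow\quad d\ge1/2.\tag{2.11}$$
Assume $\kappa\ge0$. The absorption time of the first chain has the form $Z+X_1+\dots+X_{j-1}$. Here $Z$ is the time of its first renewal, and the times $X_i$ spent at the lower levels are i.i.d., with $\mathbb P(X_i\ge k)=p_k$ and mean $m$. We have
$$\max_t\mathbb P(Z=t)\le\frac a{\kappa+1},\qquad\mathbb EZ\lesssim\kappa+1.$$
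The second chain has a similar representation, with a first renewal time of bounded mean.

By Lemma 1.3(1), there is a constant $B_2$ such that, with probability at least $3/4$, the difference of the absorption times is within $B_2n^{1/a}$ of $Z+m(M-\kappa)$. So it suffices to show that
$$\mathbb P\big(|Z+m(M-\kappa)|\le B_2n^{1/a}\big)\le1/4.$$
If $\kappa\ge B_3n^{1/a}$ with $B_3$ large, this follows from the bound on $\mathbb P(Z=t)$. Otherwise $|M-\kappa|\ge(B_0-2B_3)n^{1/a}$, and it follows from Markov's inequality when $B_0$ is large. This proves (2.11).

Now start at the pair in (2.10), with $n$ large and $\ell=\lceil A\sqrt n\rceil$, where the constant $A>1$ will be fixed below. Let $\tau$ be the number of the first epoch after which a chain is terminal or $\Lambda\notin(\sqrt n,L)$. Every epoch lowers the sum of the levels, so $\tau\le3n$.

Put $\bar F=\min(F,BL^\gamma)$. By Lemma 2.3, each epoch up to $\tau$ multiplies $\bar F$ by at least $1-O(1/n)$ in conditional mean. Hence, with $c'>0$ independent of $A$ and $n$,
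$$c'\ell^\gamma\le\mathbb E\bar F_\tau\le Bn^{\gamma/2}+BL^\gamma\,\mathbb P(\Lambda_\tau>\sqrt n).$$
Fix $A$ large. Then $\mathbb P(\Lambda_\tau>\sqrt n)\gtrsim(\ell/L)^\gamma$.

On this event, either the states are distinct and one is terminal, or (2.11) applies. In both cases $d\ge1/2$. Optional stopping and (2.10) give
$$\delta_n\gtrsim\ell^{-1}(\ell/L)^\gamma\asymp n^{-\frac12-\gamma\left(\frac1a-\frac12\right)}.$$
The mapping $S$ and the point $x_0$ do not depend on $\gamma$. As $\gamma\downarrow a-1$, the exponent tends to $-\theta(a)$. Theorem 2.1 supplies the matching upper bound. $\square$

In a Hilbert space this loss does not occur.

**Theorem 2.5.** *Let $1<a<2$. Suppose that $C$ is a nonempty bounded closed convex subset of a Hilbert space $H$ and $S:C\to C$ is nonexpansive. Then*
$$\|x_n-Sx_n\|\lesssim\operatorname{diam}(C)\,n^{-1/a}\qquad(n\ge1).$$

*Proof.* Assume $\operatorname{diam}C\le1$. Put $r_k(x)=u_k(x)-x$ and $g_k(x)=Su_k(x)-u_k(x)$. By (1.1),
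$$p_kr_k-p_{k+1}r_{k+1}=p_{k+1}g_{k+1}.\tag{2.12}$$
The identity for the squared norm of a convex combination gives
$$\|u_k(x)-u_k(y)\|^2\le(1-h_k)\|u_{k+1}(x)-u_{k+1}(y)\|^2+h_k\|x-y\|^2-h_k\|r_k(x)-r_k(y)\|^2.$$
Multiplying by $p_k$ and summing, we get
$$\sum_{k\ge0}p_kh_k\|r_k(x)-r_k(y)\|^2\le\|x-y\|^2-\|Wx-Wy\|^2.\tag{2.13}$$

Fix a large $n$, and write $\delta=\delta_n$ and $e_t=x_{t+1}-x_t$. For $V:C\to H$ define
$$[V]^2=\sum_{t=n}^{2n-1}\|V(x_{t+1})-V(x_t)\|^2,\qquad\mathcal A(V)=\frac1n\sum_{t=n}^{2n-1}\langle V(x_t),e_t\rangle.$$
By (2.13), $\sum_kp_kh_k[r_k]^2\le\delta^2$. Hence we can take $k_0=0$ and $k_i\in[4^i,2\cdot4^i)$ for $i\ge1$, with $[r_{k_i}]\lesssim4^{ia/2}\delta$. For $i\ge1$ put
$$m_i=\sum_{k_{i-1}<k\le k_i}p_k\asymp4^{i(1-a)},\qquad V_i=\frac1{m_i}\sum_{k_{i-1}<k\le k_i}p_kg_k.$$
By (2.12), $m_iV_i=p_{k_{i-1}}r_{k_{i-1}}-p_{k_i}r_{k_i}$. Consequently
$$r_0=\sum_im_iV_i,\qquad|\mathcal A(V_i)|\lesssim4^{-i}\delta,\qquad[V_i]\lesssim4^{i(a/2-1)}\delta.\tag{2.14}$$

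Since $I-S$ is monotone, Lemma 1.1 shows that for $x,y\in\{x_t:t\ge n\}$,
$$\langle g_k(x)-g_l(y),x-y\rangle\le\|g_k(x)-g_l(y)\|\,\|r_k(x)-r_l(y)\|\lesssim(k+l)\delta^2.$$
Let $V,V'$ be $V_i,V_{i+1}$ in either order. Averaging over $k$ and $l$ gives, for $n\le t<t'$,
$$\sum_{s=t}^{t'-1}\langle V(x_{t'})-V'(x_t),e_s\rangle\le O(4^i\delta^2).$$
If $t'-t\le b$, replacing both arguments by $x_s$ changes the sum by at most
$$b\,\delta\sum_{s=t}^{t'-1}\big(\|V(x_{s+1})-V(x_s)\|+\|V'(x_{s+1})-V'(x_s)\|\big).$$

For an integer $1\le b\le n$, divide $[n,2n)$ into at most $2n/b$ such intervals. Summing over them, and using the Cauchy–Schwarz inequality and (2.14), we obtain
$$|\mathcal A(V_i)-\mathcal A(V_{i+1})|\lesssim\delta^2\big(4^i/b+b\,4^{i(a/2-1)}n^{-1/2}\big).$$
When $4^i\le n^{1/a}$, we may take $b=\lfloor4^i(n/4^{ia})^{1/4}\rfloor$. The right side is then $O(\delta^2(4^{ia}/n)^{1/4})$.

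Sum these differences up to the last index with $4^i\le\epsilon n^{1/a}$, and use (2.14) from that index onward. For every $i$,
$$|\mathcal A(V_i)|\lesssim\epsilon^{a/4}\delta^2+\epsilon^{-1}n^{-1/a}\delta.$$
Since $\sum m_i=m$ and $\delta_{2n}^2\le\mathcal A(r_0)$, the same bound holds for $\delta_{2n}^2$. For a small fixed $\epsilon$ it gives $\delta_{2n}\le\delta_n/4+O(n^{-1/a})$. Lemma 1.2 finishes the proof. $\square$

## 3. Applications

**3.1. Finite $W$-mappings.** The upper bounds do not require an infinite composition.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, let $v_1\in C$ and $v_{n+1}=W_{n^2}v_n$. Then $\|v_n-Sv_n\|\lesssim\operatorname{diam}(C)\,n^{-\theta(a)}$. In a Hilbert space, $\theta(a)$ may be replaced by $1/a$.*

*Proof.* Let $\operatorname{diam}C\le1$, $n\ge2$ and $l=\lceil n/2\rceil$. Since $\|W_Nx-Wx\|\le p_N$,
$$\|v_n-W^{n-l}v_l\|\le\sum_{t\ge l}p_{t^2}\lesssim n^{1-2a}\le n^{-1}.$$
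Apply Theorem 2.1 or Theorem 2.5 with starting point $v_l$. $\square$

**3.2. Variational inequalities.** We return to the problem of [2]. Let $D$ be a nonempty closed convex subset of a Hilbert space $H$, with metric projection $P_D$. Let $A:D\to H$ be $\alpha$-inverse strongly monotone, and put
$$VI(D,A)=\{x\in D:\langle Ax,y-x\rangle\ge0\text{ for all }y\in D\}.$$

**Theorem 3.2.** *Let $1<a<2$ and $0<\lambda<2\alpha$. Let $T:D\to D$ be nonexpansive, with $\Omega=Fix(T)\cap VI(D,A)\ne\emptyset$. Let $W$ be generated by $S=TP_D(I-\lambda A)$ and the weights (1.3). For each $x_0\in D$, the sequence $x_n=W^nx_0$ converges weakly to a point of $\Omega$, and*
$$\|x_n-TP_D(x_n-\lambda Ax_n)\|\lesssim\operatorname{dist}(x_0,\Omega)\,n^{-1/a}.$$

*Proof.* The mapping $Q=P_D(I-\lambda A)$ is averaged, being a composition of averaged mappings [7], and $Fix(Q)=VI(D,A)$. Thus $\|Qx-\omega\|<\|x-\omega\|$ whenever $\omega\in\Omega$ and $Qx\ne x$. It follows that $Fix(S)=\Omega$.

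The intersection of $D$ with any closed ball centred in $\Omega$ is invariant under $S$. So $W$ is defined and nonexpansive on all of $D$, and it fixes every point of $\Omega$. Theorem 2.5, applied on the ball with centre $P_\Omega x_0$ and radius $\operatorname{dist}(x_0,\Omega)$, gives the estimate.

By demiclosedness of $I-S$, every weak cluster point of $\{x_n\}$ lies in $\Omega$. Also, $\|x_n-\omega\|$ is nonincreasing for each $\omega\in\Omega$. Opial's lemma gives weak convergence. $\square$

## 4. Examples

The following examples complete the table of Section 1. Let $X$ be a nonnegative integer random variable with $\mathbb P(X\ge k)=p_k$, and put $\chi(\phi)=\mathbb Ee^{i\phi X}$. For affine $S$, (1.1) gives $W=\sum_k\mathbb P(X=k)S^k$.

**Example 4.1.** Let $C=\{z\in\mathbb C:|z|\le1/2\}$, $Sz=e^{i\phi}z$ and $x_0=1/2$. Then
$$|x_n-Sx_n|=\tfrac12|1-e^{i\phi}|\,|\chi(\phi)|^n.$$
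For $1<a<2$, apply Lemma 1.3(2) to the difference of two independent copies of $X$. It gives $1-|\chi(\phi)|^2\asymp|\phi|^a$. Taking $\phi$ to be a small multiple of $n^{-1/a}$ shows that the order in Theorem 2.5 is exact.

If $a\ge2$, then $1-|\chi(\phi)|^2=O(|\phi|^r)$ for each $r<2$, so the worst-case exponent is at most $1/2$. It is at least $1/2$ by [3] and Lemma 1.1. For the customary weights $\beta_k\le b<1$, the variable $X$ has finite variance, and the same calculation gives a lower bound of order $n^{-1/2}$.

**Example 4.2.** Let $1<a<2$, and let $S$ be affine and nonexpansive on a closed convex set of diameter at most one in any Banach space. We use a Fourier argument like that of [10, Theorem 5.1]. We have $x_n-Sx_n=\sum_kc_kS^kx_0$, where
$$\sum_kc_ke^{ik\phi}=(1-e^{i\phi})\chi(\phi)^n.$$
Let $f(\phi)$ be this function multiplied by $e^{-i\lfloor nm\rfloor\phi}$, and put $L=n^{1/a}$. On $[-\pi,\pi]$,
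$$|\chi(\phi)|\le e^{-c|\phi|^a},\qquad\big|(e^{-im\phi}\chi(\phi))'\big|=\big|\mathbb E(X-m)(e^{i\phi(X-m)}-1)\big|\lesssim|\phi|^{a-1}.$$
Hence $\|f\|_2\lesssim L^{-3/2}$ and $\|f'\|_2\lesssim L^{-1/2}$. Since $\sum c_k=0$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|x_n-Sx_n\|\le\sum_k|c_k|\lesssim L^{1/2}\big(\|f\|_2+L^{-1}\|f'\|_2\big)\lesssim n^{-1/a}.$$

Thus the slower rate of Theorem 2.4 requires both a nonlinear mapping and a non-Hilbert norm. The Hilbert and affine exponent $1/a$ keeps improving as $a\downarrow1$. The Banach exponent
$$\theta(a)=2-\sqrt2-\frac{(a-\sqrt2)^2}{2a}$$
returns to $1/2$ at both ends of $(1,2)$, and has its unique maximum $2-\sqrt2\approx0.586$ at $a=\sqrt2$.
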